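\documentclass[aps,prl,twocolumn,showkeys]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A sharp spectral bound on ignition in networks with nonlinear excitable nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When excitable nodes respond linearly to weak input, a few excitations can invade a locally tree-like network once its largest eigenvalue exceeds one. We find the spectral condition that invasion requires when the transfer function is monotone, saturates, and is $O(x^{1+\beta})$ at small input, with $\beta>0$. On every undirected network with nonnegative weights, the mean-field dynamics amplifies a seed by at most a constant times $\exp[2\chi(\mu)\sum_j(\lambda_j-\mu)_+]$. Here the $\lambda_j$ are the eigenvalues, $\mu\ge0$ is any number below an equal-area value $\lambda_M$, and $\chi$ and $\lambda_M$ are explicit. The constant $2\chi(\mu)$ and the value $\lambda_M$ are optimal for every such transfer function. With an arbitrarily small loss in the constant, the bound also holds in probability for the stochastic dynamics, provided node strengths are bounded, links are weak, and times are at most exponential in the inverse link weight. For deterministic threshold nodes with a limiting spectral profile, invasion of $N$ nodes requires a Lorentzian average of the leading $O(\ln N)$ eigenvalues to reach two, and this is optimal for every continuous convex profile of bounded support.
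\end{abstract}

\keywords{complex networks, excitable nodes, adjacency spectrum, Maxwell construction, Hardy inequality}
\maketitle

Networks of excitable nodes are used to describe neuronal avalanches~\cite{beggs}, sensory coding~\cite{kc,shew} and social cascades~\cite{watts}. In each setting one asks whether a few excited nodes can \emph{ignite} the network, that is, set a finite fraction of it firing. If the firing probability is linear in weak input, the answer is spectral. For the Kinouchi-Copelli model~\cite{kc} on locally tree-like networks, Larremore \textit{et al.}~\cite{lsr} found that the onset lies at $\lambda_1=1$, where $\lambda_1$ is the largest eigenvalue of the adjacency matrix. The appeal of this criterion is that it does not depend on the ensemble from which the network is drawn.

A nonlinear response changes the picture~\cite{brochini,rrn}. Rahimi-Majd, Restrepo and Najafi~\cite{rrn} tested the criterion with a transfer function that vanishes as $x^{1+\beta}$ and becomes a step as $\beta\to\infty$. On Erd\H{o}s-R\'enyi networks with fixed connection probability, their simulations and mean-field (MF) theory gave hysteresis for $\beta>0$. They also found that, as $N\to\infty$, a single excited node fails to ignite the network at any fixed $\lambda_1$. This leaves open what the spectrum says about ignition in a general network.

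Partial answers exist for special rules or geometries. Morris~\cite{morris} proved that on an infinite undirected graph of bounded degree, a fractional threshold above $1/2$ stops every finite seed. An equal-area rule sets the direction of fronts in neural fields~\cite{em} and the threshold of spatially coupled codes~\cite{kru,yedla}. Critical seed sizes have been studied in particular random ensembles~\cite{amini,rodionov}, and the degree exponent $3$ is known to be marginal for $k$-cores~\cite{dgm,riordan}.

Here we prove an inequality that covers all undirected networks and has an optimal constant. It shows that ignition is limited by a \emph{sum} of eigenvalues, which must grow like $\ln N$. The proof combines Hopfield's energy~\cite{hopfield} with Hardy's inequality~\cite{hlp}, which also fixes linear percolation thresholds in growing networks~\cite{bjr}. Complete proofs are in the Supplemental Material (SM).

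The network has $N$ nodes and a weight matrix $A$ with nonnegative entries. Unless stated otherwise it is undirected, so $A$ is symmetric, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. At $t=0$ a nonempty set $S$, the seed, is excited. As in Ref.~\cite{rrn}, the states $x_i\in\{0,1\}$ are updated independently, with one refractory step:
\begin{equation}
\mathbb P[x_i(t+1)=1\mid x(t)]=\delta_{x_i(t),0}\,h\big((Ax(t))_i\big).
\label{stoch}
\end{equation}
The node-resolved MF dynamics is
\begin{equation}
p_i^{t+1}=(1-p_i^t)\,h\big((Ap^t)_i\big),\qquad p^0=\mathbf 1_S.
\label{mf}
\end{equation}
Throughout, $h:[0,\infty)\to[0,1]$ is nondecreasing, right-continuous and equal to $1$ for large $x$, and
\begin{equation}
h(x)\le C_0x^{1+\beta}\quad\text{for some }\beta>0.
\label{hyp}
\end{equation}
This includes the functions $h_\beta$ of Ref.~\cite{rrn} for all $\beta>0$. It also includes \emph{threshold nodes}, $h(x)=\mathbf 1\{x\ge1\}$, for which Eqs.~(\ref{stoch}) and (\ref{mf}) coincide.

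Two quantities derived from $h$ enter the results. Let $\psi(s)=\min\{x:h(x)\ge s\}$ and $\Psi(s)=\int_0^s\psi$. The first is the Maxwell, or equal-area, value
\begin{equation}
\lambda_M=\min_{0<s\le1}\frac{2\Psi(s)}{s^2}.
\end{equation}
For $0\le\mu<\lambda_M$, let $g_\mu(x)$ be the largest $s\in[0,1]$ that maximizes $xs+\mu s^2/2-\Psi(s)$. This is the response to an input $x$ of a population with self-coupling $\mu$, when the branch is chosen by the equal-area rule. In particular $g_0=h$. The second quantity is
\begin{equation}
\chi(\mu)=\int_0^\infty\frac{g_\mu(x)}{x^2}\,dx\le\frac{\lambda_M}{\lambda_M-\mu}\int_0^\infty\frac{h(x)}{x^2}\,dx.
\label{chi}
\end{equation}
For $h(x)=\min(1,x^{1+\beta})$ one finds $\lambda_M=2(1+\beta)/(2+\beta)$ and $\chi(0)=1+1/\beta$. For $h_\beta$ too, $\lambda_M$ tends to $1$ as $\beta\to0$ and to $2$ as $\beta\to\infty$. The network enters through
\begin{equation}
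T_\mu=\sum_j(\lambda_j-\mu)_+,\qquad (x)_+=\max(x,0).
\end{equation}

\begin{theorem}\label{t1}
For every undirected network, every seed and every $0\le\mu<\lambda_M$, the MF dynamics satisfies
\begin{equation}
\sum_i\sup_{t\ge0}\,(p_i^t)^2\le\frac{2e\Psi(1)}{\lambda_M-\mu}\,|S|\,e^{2\chi(\mu)T_\mu}.
\label{main}
\end{equation}
\end{theorem}

No assumption is made on degrees, loops or the size of the weights. A bounded seed can therefore ignite the MF dynamics only if
\begin{equation}
T_\mu\ge\frac{\ln N}{2\chi(\mu)}-O(1)\quad\text{for each }0\le\mu<\lambda_M.
\label{crit}
\end{equation}
If $\lambda_1<\lambda_M$, seeds are amplified by a bounded factor at most. If $\lambda_1$ is larger but bounded, ignition needs at least of order $\ln N$ eigenvalues above each $\mu<\lambda_M$. For a linear response the integrals in Eq.~(\ref{chi}) diverge, which is consistent with one eigenvalue being enough in that case. For threshold nodes $\lambda_M=2$ and $\chi(\mu)=2/(2-\mu)$, and the left side of Eq.~(\ref{main}) counts the nodes that ever fire.

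The mechanism is as follows. Activity is dominated by a pattern that grows monotonically and moves downhill in energy. Once this pattern is much larger than the seed, its Rayleigh quotient cannot be much below $\lambda_M$. Patterns of very different sizes are nearly orthogonal, so each new scale needs its own share of the spectrum. Hardy's inequality gives the exact price per scale.

We next turn to the stochastic dynamics. Let $w$ be the largest weight, let $R\ge1$ bound the strengths $\sum_jA_{ij}$, and put $b=Rw^\beta$. An isolated spike excites at most $C_0b$ nodes on average, so $b$ plays the role of the single-seed branching ratio of Ref.~\cite{rrn}. We write $|x(t)|$ for the number of firing nodes.

\begin{theorem}\label{t2}
Let $0\le\mu<\lambda_M$ and $\chi'>\chi(\mu)$. There are $C,c>0$, independent of the network, such that with $Q=CR^{1+1/\beta}$,
\begin{equation}
\mathbb P\Big[|x(t)|>y^2Q|S|e^{2\chi'T_\mu}\Big]\le\frac1y+\frac{Q^2\,t\,e^{-cb^{-1/\beta}}}{\ln y}
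\label{noise}
\end{equation}
for every undirected network, every seed, all $t\ge0$ and all $y>1$.
\end{theorem}

The right side does not involve $N$. For bounded strengths and weak links, the MF bound thus survives for a time exponential in $1/w$.

\begin{theorem}\label{t3}
Suppose that either $0\le\mu<\lambda_M$ and $a>1/[2\chi(\mu)]$, or $\mu>\lambda_M$ and $a=0$. There are $C$ and $R$ with the following property. For all $w,\eta>0$ there are arbitrarily large undirected networks with weights at most $w$, strengths at most $R$, a seed of size independent of $N$, and
\[
T_\mu\le a\ln N,
\]
such that at some fixed time $t\le C\ln N$ we have $\sum_i(p_i^t)^2\ge N/C$ and $\mathbb P[|x(t)|\ge N/C]\ge1-\eta$.
\end{theorem}

The first case shows that the constant $2\chi(\mu)$ cannot be lowered in Theorem~\ref{t1} or \ref{t2}, for any $h$ and any $\mu$. The second gives ignition with $\lambda_1$ arbitrarily close to $\lambda_M$. If $h(x)>0$ for all $x>0$, a single excited node ignites these networks with a probability that stays positive as $N\to\infty$. The networks are bipartite and superpose two kinds of links. Short-range links of strength close to $\mu$ realize the equal-area rule, as in spatial coupling~\cite{kru,yedla}. Long-range links have weights close to $a/\sqrt{ij}$ over a wide band, which is the mean adjacency pattern of the Barab\'asi-Albert network~\cite{ba}.

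For threshold nodes one can go further and use the whole leading spectrum at once. Say that a sequence of undirected networks has \emph{profile} $\Lambda\ge0$ if $\lambda_1$ stays bounded and $\lambda_{\lceil\tau\ln N\rceil}\to\Lambda(\tau)$ for each $\tau>0$. Define the Lorentzian average
\begin{equation}
\bar\Lambda=\int_0^\infty\frac{4\,\Lambda(\tau)}{1+4\pi^2\tau^2}\,d\tau .
\end{equation}

\begin{theorem}\label{t4}
Consider threshold nodes. If bounded seeds ignite a sequence of undirected networks with profile $\Lambda$, then $\bar\Lambda\ge2$. Conversely, every continuous convex $\Lambda\ge0$ on $[0,\infty)$ with bounded support and $\bar\Lambda>2$ is the profile of a sequence that bounded seeds ignite.
\end{theorem}

In terms of $\lambda_1$ alone, the single point $\lambda_1=1$ of the linear theory splits in two. With $\lambda_0=\inf_{x>0}x/h(x)<\lambda_M$, the MF phase diagram of undirected networks is
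\begin{equation}
\left\{\begin{array}{ll}
\lambda_1<\lambda_0 & \text{all activity decays,}\\
\lambda_0<\lambda_1<\lambda_M & \text{persistence possible, no ignition,}\\
\lambda_1>\lambda_M & \text{ignition possible, subject to (\ref{crit}).}
\end{array}\right.
\label{phases}
\end{equation}

Theorems~\ref{t1} and \ref{t2} also hold for directed networks, after three changes. The $\lambda_j$ become the eigenvalues of $(A+A^{\mathsf T})/2$, $R$ bounds both in- and out-strengths, and $\Psi(s)$ becomes $s\psi(s)/2$. The last change turns $\lambda_M$ into $\lambda_0$. We do not claim that the resulting $\chi$ is optimal.

This version covers the networks of Ref.~\cite{rrn} at fixed connection probability and fixed coupling. Their weights are $O(1/N)$, so $R$ and $T_\mu\le\sum_{ij}A_{ij}^2/(4\mu)$ are bounded for $\mu>0$. Hence any seed of size $o(N)$ leaves $o(N)$ nodes firing, with probability tending to one, at any given time up to $e^{c'N}$, for some $c'>0$.

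The time restriction in Theorem~\ref{t2} cannot be dropped in general. Suppose $h$ is positive on $(0,\infty)$ and reaches $1$ at an input below $\lambda_M$, as $h_\beta$ does for large finite $\beta$. We show in the SM that noise then ignites certain undirected networks with $\lambda_1<\lambda_M$, one module at a time, in a time $e^{O(1/w)}$ per module. For threshold nodes ignition below $\lambda_M$ is impossible at all times.

To conclude, we have found the least spectral weight that an undirected network of nonlinear nodes needs in order to amplify a seed to size $N$. The result is sharp for the MF dynamics, for threshold nodes, and for weakly linked stochastic nodes on the time scales stated above. For a given network the condition is necessary but not sufficient. It shows that once the response is nonlinear, a bounded number of bounded outlier eigenvalues cannot carry activity across many scales. The exact threshold for the stochastic dynamics at infinite times remains open.

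\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand\theequation{SM\arabic{equation}}
\begin{center}
\Large{\textbf{Supplemental Material}}
\end{center}

This supplement proves the statements of the main text. Inequalities between vectors, and functions applied to vectors, are understood entrywise.

\section{The transfer function and the Maxwell construction}

The function $\psi$ is nondecreasing and left-continuous on $(0,1]$, and
\begin{equation}
s\le h(x)\iff\psi(s)\le x.
\label{inv}
\end{equation}
In particular $\lambda_0=\inf_s\psi(s)/s$. Equation~(\ref{hyp}) gives $\psi(s)\ge(s/C_0)^{1/(1+\beta)}$, so $\psi(s)/s\to\infty$ as $s\to0$. Hence the minimum defining $\lambda_M$ is attained. Also $\psi(s)\ge\lambda_0s$, strictly near $0$, so $0<\lambda_0<\lambda_M$.

Fix $0\le\mu<\lambda_M$ and put
\[
U_\mu(s)=\Psi(s)-\tfrac12\mu s^2,\qquad P(x)=\max_{0\le s\le1}[xs-U_\mu(s)]\quad(x\ge0).
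\]
Since $U_\mu(s)\ge(\lambda_M-\mu)s^2/2$, we have $0\le P(x)\le x^2/[2(\lambda_M-\mu)]$. The function $P$ is convex and $g_\mu(x)$ is a subgradient at $x$. So $g_\mu$ is nondecreasing and $P(x)=\int_0^xg_\mu$. By Fubini's theorem,
\begin{equation}
\chi(\mu)=2\int_0^\infty P(x)\,x^{-3}\,dx.
\label{chiP}
\end{equation}
If $U_\mu$ is replaced by a function that is at least $\kappa U_\mu$, then $P(x)$ is replaced by at most $\kappa P(x/\kappa)$, and $\chi$ by at most $\chi/\kappa$. For $\mu\le\mu'<\lambda_M$ we have $U_{\mu'}=\kappa U_\mu+(1-\kappa)U_{\lambda_M}\ge\kappa U_\mu$ with $\kappa=(\lambda_M-\mu')/(\lambda_M-\mu)$. Therefore
\begin{equation}
\chi(\mu')\le\frac{\lambda_M-\mu}{\lambda_M-\mu'}\,\chi(\mu).
\label{cont}
\end{equation}
Taking $\mu=0$ gives the inequality in Eq.~(\ref{chi}), so $\chi$ is finite.

Let $\phi(s)=\inf\{x\ge0:g_\mu(x)\ge s\}$ and $V(s)=\int_0^s\phi$. By the equality case of Young's inequality, $V(s)=\sup_{x\ge0}[xs-P(x)]$. The bounds $xs-U_\mu(s)\le P(x)\le x^2/[2(\lambda_M-\mu)]$ and Fubini's theorem now give
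\begin{equation}
\tfrac12(\lambda_M-\mu)s^2\le V(s)\le U_\mu(s),\qquad
\int_0^1\frac{ds}{\phi(s)}=\int_0^1\!ds\int_{\phi(s)}^\infty\frac{dx}{x^2}=\chi(\mu).
\label{V}
\end{equation}
Thus $V$ is continuous and strictly increasing. We measure the size of a pattern $z\in[0,1]^N$ by
\[
W(z)=\sum_iV(z_i).
\]

The transfer function of Ref.~\cite{rrn} is
\[
h_\beta(x)=\min\Big\{1,\ \big(2-\tfrac2\pi\arctan\beta\big)\frac{x^\beta}{1+x^\beta}\min(x,1)\Big\}.
\]
It satisfies $h_\beta(x)\le\min(x,2x^{1+\beta})$, so $\lambda_M\ge1$ and $\lambda_M\ge2^{\beta/(1+\beta)}(1+\beta)/(2+\beta)$. It reaches $1$ at $\psi(1)=(1-\frac2\pi\arctan\beta)^{-1/\beta}$, which is bounded in $\beta$ and tends to $1$ as $\beta\to\infty$. The upper bound $\lambda_M\le2\Psi(1)=2\int_0^\infty(1-h_\beta)$ then gives the two limits quoted in the main text.

\section{Mean field analysis}

\begin{lemma}\label{l1}
Let $z(u)$, $0\le u\le\bar u$, be a nondecreasing path in $[0,1]^N$ with $W(z(u))=u$. For $v\in\mathbb R^N$ let $F_v(u)=\langle v,z(u)\rangle$. Then $F_v$ is absolutely continuous, and
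\[
\int_0^{\bar u}F_v'(u)^2\,du\le\chi(\mu)\|v\|_2^2,\qquad
\int_0^{\bar u}\frac{F_v(u)^2}{u^2}\,du\le4\chi(\mu)\|v\|_2^2 .
\]
\end{lemma}

\begin{proof}
For $u<u'$ we have $\sum_i\int_{z_i(u)}^{z_i(u')}\phi(s)\,ds=u'-u$. The Cauchy-Schwarz inequality gives
\[
[F_v(u')-F_v(u)]^2=\Big[\sum_i\int_{z_i(u)}^{z_i(u')}v_i\,ds\Big]^2\le(u'-u)\sum_iv_i^2\int_{z_i(u)}^{z_i(u')}\frac{ds}{\phi(s)}.
\]
Each coordinate crosses $[0,1]$ at most once. By Eq.~(\ref{V}), every partition of $[0,\bar u]$ therefore satisfies $\sum(\Delta F_v)^2/\Delta u\le\chi(\mu)\|v\|_2^2$. This gives absolute continuity and the first bound. The second follows from Hardy's inequality, $\int F^2u^{-2}du\le4\int F'^2du$ for absolutely continuous $F$ with $F(0)=0$~\cite{hlp}.
\end{proof}

The next lemma allows exceptional sets $B_t$, which will absorb the noise in the stochastic case.

\begin{lemma}\label{l2}
Let $A$ be symmetric with nonnegative entries, and let $\mathbf 1_S=z^0\le z^1\le\cdots$ lie in $[0,1]^N$. Suppose that for each $i\notin B_t$, either $z_i^{t+1}=z_i^t$ or $z_i^{t+1}\le h((Az^t)_i)$. Then $u_t=W(z^t)$ satisfies
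\[
u_t\le e\Psi(1)|S|\,e^{2\chi(\mu)T_\mu+Z_t},\qquad Z_t=\Psi(1)\sum_{k<t}\frac{|B_k|}{u_k}.
\]
\end{lemma}

\begin{proof}
Join $0,z^0,\dots,z^t$ by straight segments and parametrize this path by $u=W(z)$. Let $z$ lie between $z^k$ and $z^{k+1}$, and put $\Delta=z-z^k\ge0$. For $i\notin B_k$ and $z_i^k<s\le z_i$, Eq.~(\ref{inv}) gives $\psi(s)\le(Az^k)_i$. Hence
\[
\sum_i[\Psi(z_i)-\Psi(z_i^k)]\le\Psi(1)|B_k|+\langle\Delta,Az^k\rangle
\le\Psi(1)|B_k|+\tfrac12\langle z,Az\rangle-\tfrac12\langle z^k,Az^k\rangle .
\]
The last step uses the symmetry of $A$ and $\langle\Delta,A\Delta\rangle\ge0$. Put $\Gamma=\Psi(1)|S|$ and sum over the segments. At every point of the path,
\begin{equation}
\sum_i\Psi(z_i)\le\Gamma+\Psi(1)\sum_{k<t}|B_k|\,\mathbf 1\{u\ge u_k\}+\tfrac12\langle z,Az\rangle .
\label{energy}
\end{equation}
Subtract $\mu\|z\|_2^2/2$ and use $V\le U_\mu$. With $v_j$ an orthonormal basis of eigenvectors,
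\[
u\le\Gamma+\Psi(1)\sum_{k<t}|B_k|\,\mathbf 1\{u\ge u_k\}+\tfrac12\sum_j(\lambda_j-\mu)_+F_{v_j}(u)^2 .
\]
If $u_t\le\Gamma$ there is nothing to prove. Otherwise divide by $u^2$ and integrate over $[\Gamma,u_t]$:
\begin{equation}
\ln\frac{u_t}{\Gamma}\le1+Z_t+\frac12\sum_j(\lambda_j-\mu)_+\int_\Gamma^{u_t}\frac{F_{v_j}(u)^2}{u^2}\,du .
\label{log}
\end{equation}
By Lemma~\ref{l1}, each integral is at most $4\chi(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $z^0=\mathbf 1_S$ and $z^{t+1}=\max(\mathbf 1_S,h(Az^t))$. By induction, $z^t$ is nondecreasing in $t$ and $p^t\le z^t$. Apply Lemma~\ref{l2} with all $B_t$ empty. Equation~(\ref{V}) gives $\|z^t\|_2^2\le2u_t/(\lambda_M-\mu)$. Now let $t\to\infty$.
\end{proof}

\emph{Directed networks.} Symmetry was used only to obtain Eq.~(\ref{energy}) and to diagonalize the quadratic form. For general $A$, let $z$ lie between $z^k$ and $z^{k+1}$, and let $i\notin S\cup B_0\cup\dots\cup B_k$ have $z_i>0$. Then $z_i\le h((Az^l)_i)$, where $l\le k$ is the last step at which this coordinate increased. So $\psi(z_i)\le(Az)_i$. Multiplying by $z_i/2$ and summing gives Eq.~(\ref{energy}) with $\tilde\Psi(s)=s\psi(s)/2$ in place of $\Psi$. The quadratic form there depends only on $(A+A^{\mathsf T})/2$.

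The function $\tilde\Psi$ is bounded and lower semicontinuous, $\inf_s2\tilde\Psi(s)/s^2=\lambda_0$, and $\tilde\Psi\ge\Psi/2$. So Eqs.~(\ref{chiP})--(\ref{V}) hold for $\tilde\Psi$, with a finite $\chi$ for $0\le\mu<\lambda_0$. The rest of the proof above, and the proof in the next section, are unchanged.

\section{Stochastic dynamics}

\begin{proof}[Proof of Theorem~\ref{t2}]
By Eq.~(\ref{cont}) we can choose $0<\epsilon\le1/2$ so that $\gamma=1+2\epsilon$ satisfies $\gamma\mu<\lambda_M$ and $\gamma\chi(\gamma\mu)\le\chi'$. In this proof $W$ is defined with $\gamma\mu$ in place of $\mu$. By Eq.~(\ref{hyp}) there is $0<c_1\le1$ such that, with $\delta=c_1R^{-1/\beta}$,
\[
h(x)\le\frac{\epsilon}{2R}\,x\qquad(0\le x\le2\delta).
\]

\emph{A dominating pattern.} Write $I(t)=Ax(t)$. Set $z^0=\mathbf 1_S$ and define recursively
\[
\theta_i^t=\gamma\max\{(Az^t)_i,\delta\},\qquad B_t=\{i:I_i(t)>\theta_i^t\},\qquad
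z^{t+1}=\max\big(z^t,\ \mathbf 1_{B_t},\ h(\gamma Az^t)\,\mathbf 1\{Az^t\ge\delta\}\big).
\]
Then $B_0$ is empty, and $z^t$ is determined by the history $\mathcal F_{t-1}$ up to time $t-1$. Lemma~\ref{l2}, applied to $\gamma A$ and $\gamma\mu$, gives on every realization
\begin{equation}
u_t\le e\Psi(1)|S|\,e^{2\chi'T_\mu+Z_t}.
\label{path}
\end{equation}
Let $q_i^t=\mathbb P[x_i(t)=1\mid\mathcal F_{t-1}]$. We claim that
\begin{equation}
q_i^{t+1}\le z_i^{t+1}+\frac{\epsilon}{2R}\min\{I_i(t),2\delta\}.
\label{dom}
\end{equation}
If $i\in B_t$, then $z_i^{t+1}=1$. If $i\notin B_t$ and $(Az^t)_i\ge\delta$, then $h(I_i(t))\le z_i^{t+1}$. In the remaining case $I_i(t)\le2\delta$, and the choice of $\delta$ applies. This proves the claim.

\emph{The number of firing nodes.} If $z_i^t>0$, then $z_i^t=1$ or $(Az^t)_i\ge\delta$. So $z^t$ has at most $(2R/\delta)\|z^t\|_1$ nonzero entries. The Cauchy-Schwarz inequality and Eq.~(\ref{V}) give
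\[
\|z^t\|_1\le\frac{2R}{\delta}\|z^t\|_2^2\le Q_0u_t,\qquad Q_0=\frac{4R}{\delta(\lambda_M-\gamma\mu)}.
\]
Summing Eq.~(\ref{dom}) over $i$ yields $\|q^{t+1}\|_1\le Q_0u_{t+1}+|x(t)|/2$. Let $r_t=\mathbb E[|x(t)|/u_t]$. Since $u_{t+1}$ is $\mathcal F_t$-measurable and $u_{t+1}\ge u_t$, we get $r_{t+1}\le Q_0+r_t/2$. As $r_0\le Q_0$,
\begin{equation}
r_t\le2Q_0\qquad\text{for all }t.
\label{r}
\end{equation}

\emph{The exceptional nodes.} Let $t\ge1$. Given $\mathcal F_{t-1}$, the input $I_i(t)$ is a sum of independent variables in $[0,w]$. By Eq.~(\ref{dom}), its mean $m_i=(Aq^t)_i$ is at most $(Az^t)_i+\epsilon\delta$. So $\zeta=m_i/\theta_i^t$ is at most $\zeta_0=(1+\epsilon)/(1+2\epsilon)<1$. If $\theta_i^t\ge w$, Chernoff's bound gives
\[
\mathbb P[i\in B_t\mid\mathcal F_{t-1}]\le(\zeta e^{1-\zeta})^{\theta_i^t/w}\le e\zeta\,(\zeta_0e^{1-\zeta_0})^{\theta_i^t/w-1}.
\]
If $\theta_i^t<w$, then $\delta<w$ and Markov's inequality gives the bound $\zeta$. In both cases the probability is at most $C_2(m_i/\delta)e^{-c_2\delta/w}$, with $C_2,c_2>0$ depending only on $\epsilon$. Now $\sum_im_i\le R\|q^t\|_1$ and $\mathbb E[\|q^t\|_1/u_t]=r_t$. Therefore
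\begin{equation}
\mathbb EZ_t\le2Q_0\Psi(1)\,C_2\frac R\delta\,e^{-c_2\delta/w}\,t .
\label{EZ}
\end{equation}

By Markov's inequality and Eq.~(\ref{r}), both $|x(t)|\le2Q_0y\,u_t$ and $Z_t\le\ln y$ hold outside an event of probability at most $1/y+\mathbb EZ_t/\ln y$. Insert Eqs.~(\ref{path}) and (\ref{EZ}). Since $\delta/w=c_1b^{-1/\beta}$, and $Q_0$ and $R/\delta$ are constant multiples of $R^{1+1/\beta}$, we obtain Eq.~(\ref{noise}).
\end{proof}

\section{Optimal networks and the phase diagram}

The examples for Theorems~\ref{t3} and \ref{t4} come from one family. Take $\epsilon>0$, integers $M$ and $n$, and an even function $J\ge0$ on $\mathbb Z$ whose Toeplitz matrix $\mathsf J=(J(\ell-\ell'))_{0\le\ell,\ell'\le n}$ is positive semidefinite. The network has two sides. Each side has levels $\ell=0,\dots,n$, and level $\ell$ contains $N_\ell=\lceil Me^{\epsilon\ell}\rceil$ nodes. Two nodes on opposite sides, at levels $\ell$ and $\ell'$, are joined with weight $J(\ell-\ell')/\sqrt{N_\ell N_{\ell'}}$. There are no other links. We use three properties.

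(i) The nonzero eigenvalues of $A$ are those of $\mathsf J$ and their negatives.

(ii) If the seed lies on one side, the two sides fire in turn, so refractoriness never acts.

(iii) If a fraction $s$ of level $\ell'$ fires, it gives each opposite node of level $\ell$ the input
\begin{equation}
J(\ell-\ell')\sqrt{N_{\ell'}/N_\ell}\;s\ \ge\ \sqrt{\frac M{M+1}}\;J(\ell-\ell')\,e^{\epsilon(\ell'-\ell)/2}\,s .
\label{input}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{A profile of negative energy.} For $f:\mathbb R\to[0,1]$ let
\[
\mathcal E_{\mu,a}(f)=\int U_\mu(f(r))\,e^r\,dr-\frac a2\Big(\int f(r)\,e^{r/2}\,dr\Big)^2 .
\]
If $\mu>\lambda_M$, choose $s$ with $U_\mu(s)<0$. Then $f=s\mathbf 1_{[0,1]}$ has negative energy. If $\mu<\lambda_M$, take $f(r)=g_\mu(e^{-r/2})$ and substitute $x=e^{-r/2}$. This gives $\int fe^{r/2}dr=2\chi$. The identity $U_\mu(g_\mu(x))=xg_\mu(x)-P(x)$ and Eq.~(\ref{chiP}) give $\int U_\mu(f)e^rdr=2\chi-\chi$. So $\mathcal E_{\mu,a}(f)=\chi-2a\chi^2<0$.

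Translation multiplies $\mathcal E_{\mu,a}$ by a positive factor. After truncating, smoothing and translating, we may therefore assume that $f$ is continuous and supported in some interval $[0,D]$. Fix $0<\rho<1$ so close to $1$ that $\mathcal E_{\rho^3\mu,\rho^3a}(f)<0$.

\emph{A self-supporting pattern.} Put
\[
J_1(d)=\frac{1-\rho}{1+\rho}\,\rho^{|d|},\qquad J_0(d)=\mu J_1(d)+a\epsilon,\qquad m=\lfloor D/\epsilon\rfloor .
\]
For $s\in[0,1]^{\{0,\dots,m\}}$ define
\[
E(s)=\sum_\ell e^{\epsilon\ell}\Psi(s_\ell)-\frac{\rho^3}2\sum_{\ell,\ell'}J_0(\ell-\ell')\,e^{\epsilon(\ell+\ell')/2}s_\ell s_{\ell'} .
\]
Since $\sum_dJ_1(d)=1$, the choice $s_\ell=f(\epsilon\ell)$ gives $\epsilon E(s)\to\mathcal E_{\rho^3\mu,\rho^3a}(f)$ as $\epsilon\to0$. Fix $\epsilon\le1$ such that $E$ takes a negative value and $e^{-\epsilon/2}>\rho$. From now on $s$ denotes a minimizer of $E$, so $s\ne0$. Where $s_\ell>0$, the left derivative of $E$ in $s_\ell$ is at most zero. Thus
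\begin{equation}
\psi(s_\ell)\le\rho^3\sum_{\ell'=0}^mJ_0(\ell-\ell')\,e^{\epsilon(\ell'-\ell)/2}s_{\ell'} .
\label{sub}
\end{equation}

\emph{The network.} Take $n\ge m$, $M\ge2$, and $J=\mu J_1+J_2$ with
\[
J_2(d)=a\epsilon\Big(1-\frac{(1-\rho)\epsilon|d|}{D+1}\Big)_+ .
\]
The Fourier transform of $J_1$ lies in $(0,1]$, and that of the triangular function $J_2$ is nonnegative. So, as quadratic forms, $0\le\mathsf J\le\mu+\mathsf J_2$ and $\mathsf J_2\ge0$. By (i) and the min-max principle,
\[
T_\mu\le\operatorname{tr}\mathsf J_2=a\epsilon(n+1)\le a\ln N .
\]
The weights are at most $J(0)/M$. The strengths are at most $\sqrt2\sum_dJ(d)e^{\epsilon|d|/2}$, which is finite and independent of $M$ and $n$. Finally,
\begin{equation}
J(d+1)\ge\rho J_0(d)\qquad(|d|\le m).
\label{shift}
\end{equation}

\emph{The pattern advances one level per step.} Take $M$ so large that $\sqrt{M/(M+1)}\,e^{-\epsilon/2}\ge\rho$. Let the seed be levels $0,\dots,m$ of one side. Let $G_t$ be the event that at time $t$, for each $0\le\ell\le m$, at least a fraction $\rho s_\ell$ of level $t+\ell$ fires on the active side. Then $G_0$ holds.

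Suppose that $G_t$ holds and $t<n-m$. By Eqs.~(\ref{input}) and (\ref{shift}), every opposite node of level $t+1+\ell$ receives at least the right side of Eq.~(\ref{sub}). By (ii) and Eq.~(\ref{inv}), these nodes fire independently with probability at least $s_\ell$. Chernoff's bound gives
\[
\mathbb P[G_t\text{ holds and }G_{t+1}\text{ fails}]\le(m+1)\exp(-c_3Me^{\epsilon t}),
\]
where $c_3=\frac12(1-\rho)^2\min\{s_\ell:s_\ell>0\}$. For large $M$, chosen independently of $n$, the sum over $t$ is below $\eta$ and the weights are below $w$.

On $G_{n-m}$ at least $N/C$ nodes fire, and $n-m\le C\ln N$, with $C$ independent of $M$ and $n$. The same induction for Eq.~(\ref{mf}) gives $p_i^t\ge s_\ell$ on level $t+\ell$ of the active side, which proves the MF statement.
\end{proof}

If $h$ is positive on $(0,\infty)$, a single node of level $0$ excites all of the opposite levels $0,\dots,m$ with a positive probability that does not depend on $n$. The induction then applies from the next step on.

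To see that $2\chi(\mu)$ is optimal, let $0<\chi'<\chi(\mu)$ and choose $a>1/[2\chi(\mu)]$ with $2\chi'a<1$. The networks above have $e^{2\chi'T_\mu}\le N^{2\chi'a}=o(N)$, so Eq.~(\ref{main}) fails with $\chi'$, whatever the prefactor. Equation~(\ref{noise}) fails too: take $y=N^\kappa$ with $0<2\kappa<1-2\chi'a$, then $w$ small, then $N$ large.

\begin{proof}[Proof of Theorem~\ref{t4}]
\emph{Necessity.} Take $\mu=0$, so that $V(s)=s$ and $\chi=1$. Use the path from the proof of Theorem~\ref{t1}, up to a time at which a fixed fraction of the nodes fire. Then $L=\ln(u_t/\Gamma)=\ln N+O(1)$.

For $u=\Gamma e^r$ let $e_r=\mathbf 1_{[0,u]}/\sqrt u\in L^2[0,u_t]$. Define a matrix $H$ and an operator $H_0$ by
\[
\langle v,Hv\rangle=\int_\Gamma^{u_t}\frac{F_v(u)^2}{u^2}\,du=\int_0^L\langle F_v',e_r\rangle^2\,dr=\langle F_v',H_0F_v'\rangle ,\qquad H_0=\int_0^Le_r\otimes e_r\,dr .
\]
By Lemma~\ref{l1}, $v\mapsto F_v'$ is a linear contraction. So the $j$th eigenvalue of $H$ is at most that of $H_0$.

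The nonzero eigenvalues of $H_0$ are those of the kernel $\langle e_r,e_{r'}\rangle=e^{-|r-r'|/2}$ on $[0,L]$. This kernel is the Green's function of $-d^2/dr^2+1/4$ with the boundary conditions $f'(0)=f(0)/2$ and $f'(L)=-f(L)/2$. The quadratic form of that operator dominates the Neumann form. Its $j$th eigenvalue is therefore at least $1/4+[\pi(j-1)/L]^2$.

For positive semidefinite matrices, $\operatorname{tr}(BH)$ is at most the sum of the products of their ordered eigenvalues (von Neumann's trace inequality). Apply this in Eq.~(\ref{log}), with $B$ the positive part of $A$:
\[
L-1\le2\sum_j\frac{(\lambda_j)_+}{1+[2\pi(j-1)/L]^2}.
\]
Divide by $L$ and let $N\to\infty$. Dominated convergence gives $1\le\bar\Lambda/2$.

\emph{Sufficiency.} Let $k(r)=\int_0^\infty\Lambda(\tau)\cos(\pi r\tau)\,d\tau$. A convex $\Lambda\ge0$ of bounded support is a mixture of triangular functions, so $k\ge0$. For small $\epsilon$, the numbers $J(d)=\epsilon k(\epsilon d)$ are the Fourier coefficients of the symbol $\Lambda(|\vartheta|/\pi\epsilon)\ge0$ on $[-\pi,\pi]$. By Szeg\H{o}'s theorem~\cite{gs}, the eigenvalues of $\mathsf J$ lie in the range of the symbol, and their empirical distribution converges to that of the symbol at a uniform $\vartheta$. Since $\epsilon n=\ln N+O(1)$, property (i) shows that the networks have profile $\Lambda$.

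Now $\int_0^\infty k(r)e^{-r/2}dr=\bar\Lambda/2>1$. We can therefore fix $\epsilon$, $m$ and $M$ with
\[
\sqrt{\frac M{M+1}}\,\sum_{d=1}^mJ(d)\,e^{-\epsilon d/2}\ge1 .
\]
Let the seed be levels $0,\dots,2m$ of one side. Suppose that levels $0,\dots,2m+t$ of the active side fire at time $t$. Each opposite level $\ell\le2m+t+1$ has either its $m$ lower or its $m$ upper neighboring levels firing. By Eq.~(\ref{input}) its input is at least $1$, so it fires. By induction, half of the network fires at time $n-2m$.
\end{proof}

\emph{The phase diagram.} Since $h(x)\le x/\lambda_0$, we have $\|p^{t+1}\|_2\le(\lambda_1/\lambda_0)\|p^t\|_2$. This gives the first line of Eq.~(\ref{phases}). If $\lambda_1>\lambda_0$, choose $x$ with $\lambda_1h(x)>x$, take a complete bipartite network with equal sides and equal weights, and excite one side. Then $p_i^t\ge h(x)$ on the active side for all $t$, so activity persists. Theorem~\ref{t1} with $\mu=\lambda_1$ excludes ignition for $\lambda_1<\lambda_M$. The last line is Theorem~\ref{t3} with $a=0$.

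\emph{Ignition by noise below $\lambda_M$.} Suppose that $h$ is positive on $(0,\infty)$, and that $\psi(1)+2\sigma<\lambda_M$ for some $0<\sigma\le\psi(1)$. Take a chain of $n$ modules, each with $M$ nodes on each of two sides. Join opposite sides of the same module with weights $w=\psi(1)/M$, and opposite sides of consecutive modules with weights $\sigma/M$. Then $\lambda_1\le\psi(1)+2\sigma<\lambda_M$.

Excite one side of the first module. Once a whole side of a module has fired, its two sides fire alternately forever. At each later step, the appropriate side of the next module fires entirely with probability at least $h(\sigma)^M$. So all $n$ modules are ignited after a mean time of at most $n\,h(\sigma)^{-M}=ne^{O(1/w)}$.

\end{document}
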